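\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELI}{\mathcal{ELI}}
\newcommand{\ELU}{\mathcal{EL}^{U}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Del}{\mathsf{Del}}
\newcommand{\Step}{\mathit{Step}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\go}[1]{\langle #1\rangle}
\newcommand{\adv}{{\triangleright}}
\newcommand{\dllite}{\textit{DL-Lite}}
\renewenvironment{proof}{\par\noindent\textsl{Proof.\ }}{\hfill$\blacksquare$\par\medskip}

\title{On the complexity of WIDTIO deletion in the $\EL$ family:
every nontrivial NP problem occurs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Lenzerini and Savo defined the deletion of assertions from a knowledge base
according to the WIDTIO (When In Doubt, Throw It Out) principle, applied to the
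deductive closure of the ABox, and showed that it is tractable in \dllite. We
ask for which TBoxes it is tractable. For every nontrivial language $L$ in NP,
we construct an $\EL$ TBox for which deciding whether the deletion of one
assertion throws out another is polynomial-time equivalent to $L$. For the
deletion of arbitrary finite sets, we obtain the same result in $\EL$ with
inverse roles, and in $\EL$ with the universal role. Hence, unless
$\mathrm{P}=\mathrm{NP}$, none of these three settings has a dichotomy between
P and NP-complete, and in none of them are the tractable TBoxes recursively
enumerable. On the positive side, deleting sets is tractable for every $\ELI$
TBox whose entailments depend on a bounded number of assertions.
\end{abstract}

\section{Introduction}

A Description Logic (DL) knowledge base (KB) keeps general knowledge in a TBox
and facts about individuals in an ABox. The TBox is typically stable, while
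facts come and go. Retracting a fact is not just a matter of erasing it, since
the remaining facts may still entail it, and there may be many minimal ways to
prevent this.

Lenzerini and Savo~\cite{LS11} proposed to close the ABox under entailment,
consider all minimal changes, and keep what they have in common. This is the
WIDTIO principle~\cite{Win90}, applied to formula-based updates in the style
of~\cite{FUV83}. The result is unique, does not depend on the syntax of the KB,
and is again an ABox. Their definition applies to every DL, and they gave
polynomial algorithms for $\dllite_{A,id}$. Whether the operator can be used
beyond \dllite{} thus comes down to one question: \emph{for which TBoxes can it
be computed in polynomial time?}

For a logic as simple as $\EL$ one expects a complete answer. Query answering
in $\EL$ has a decidable classification into three complexity
levels~\cite{LSa22}. Even with closed predicates, $\EL$ TBoxes split in a
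decidable way into tractable and coNP-complete ones~\cite{LSW19}. We show that
deletion behaves differently. Call a language \emph{nontrivial} if neither it
nor its complement is empty. Our results are the following.
\begin{enumerate}
\item For every nontrivial $L\in\mathrm{NP}$ there is an $\EL$ TBox for which
  deciding whether the deletion of a single assertion throws out a given
  assertion is equivalent to $L$ under polynomial-time many-one reductions.
  Only concept names occur on the right-hand sides of this TBox, so it is a
  monadic Datalog program and lies in both OWL~2~EL and OWL~2~RL.
\item For the deletion of arbitrary finite sets, the same equivalence can be
  achieved with an $\ELI$ TBox. It can also be achieved with an $\EL$ TBox
  using the universal role, hence within OWL~2~EL.
\item If $\mathrm{P}\neq\mathrm{NP}$, each of these settings contains TBoxes of
  intermediate complexity, and no recursively enumerable fragment captures its
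  tractable TBoxes.
\item Deleting sets is tractable for every $\ELI$ TBox under which each
  entailed assertion follows from boundedly many ABox assertions. With the
  universal role, it can be NP-complete under the same condition.
\end{enumerate}
For instance, there is one $\EL$ TBox for which deleting an assertion is
exactly as hard as graph isomorphism, and another for which it is exactly as
hard as factoring.

The difficulty in (1) and (2) is the upper bound, which must hold for all
ABoxes and all assertions. These logics cannot forbid any ABox, and cannot say
that two paths end in the same individual. We show that the operator supplies
what the logic lacks. Minimal change can test whether two individuals are
distinct, and the closure guarantees that the assertions needed for the test
are present.

Section~2 recalls the logics. Section~3 presents the operator and discusses
related work. Section~4 deals with single assertions in $\EL$, and Section~5
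with sets of assertions. Section~6 draws the consequences for the
classification of TBoxes.

\section{Preliminaries}

An \emph{ABox} is a finite set of concept assertions $X(a)$ and role assertions
$\rho(a,b)$, where $X$ is a concept name and $\rho$ a role name. We view
$\rho(a,b)$ as an edge from $a$ to $b$. When the TBox $\T$ is understood, we
write $S\models F$ if $\go{\T,S}$ entails every assertion in $F$. The
\emph{closure} $\cl_\T(\A)$ is the set of all assertions about individuals of
$\A$ that $\go{\T,\A}$ entails.

\medskip\noindent\textbf{The description logics $\EL$, $\ELI$ and $\ELU$.}\;
The concepts of $\EL$ are given by
\[ D \longrightarrow \top \mid X \mid D\sqcap D \mid \exists\rho.D, \]
and a TBox is a finite set of inclusions $D\ISA D'$, with the usual first-order
semantics. The logic $\ELI$ also allows $\exists\rho^-.D$. The logic $\ELU$
instead allows $\exists U.D$, where the universal role $U$ relates all pairs of
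elements and does not occur in ABoxes.

In these logics every KB is satisfiable, so insertion is just union. For a
fixed TBox, the closure is computable in polynomial time. A role assertion, or
an assertion whose predicate does not occur in $\T$, is entailed only if it is
present. If all right-hand sides in $\T$ are concept names, the closure is
obtained by applying the inclusions as rules.

\section{WIDTIO approach to deletion}

\noindent\textbf{Semantics.}\;
Throughout, $K=\cl_\T(\A)$, and $F\subseteq K$ is the set to be deleted.
In~\cite{LS11}, an ABox $\A'$ accomplishes the deletion if $\A'\not\models F$.
It does so minimally if its closure omits a minimal subset of $K$ and, subject
to this, adds a minimal set to $K$. Replacing $\A'$ by $\cl_\T(\A')\cap K$
omits the same assertions and adds none. The definition therefore amounts to
the following (cf.~\cite[Theorem~1]{LS11}).

\begin{definition}
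The deletion of $F$ \emph{throws out} $\alpha\in K$ if $\alpha$ is missing from
some maximal subset of $K$ that does not entail $F$. The result of the deletion
consists of the assertions of $K$ that are not thrown out.
\end{definition}

For a fixed $\T$, let $\Del(\T)$ be the problem of deciding, given $\A$, $F$
and $\alpha$, whether $\alpha$ is thrown out. Let $\Del_1(\T)$ be its
restriction to $|F|=1$. Each problem is polynomial-time Turing equivalent to
computing the result of the corresponding deletions. Call $S\subseteq K$ a
\emph{witness} if $S\not\models F$ and $S\cup\{\alpha\}\models F$.

\begin{lemma}\label{lem:witness}
The assertion $\alpha$ is thrown out if and only if there is a witness. In
particular, $\Del(\T)\in\mathrm{NP}$.
\end{lemma}
\begin{proof}
A maximal subset that does not entail $F$ and misses $\alpha$ is a witness.
Conversely, a witness extends to a maximal subset not entailing $F$, and this
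subset cannot contain $\alpha$.
\end{proof}

The next two examples show the effects on which our construction rests.

\begin{example}\label{ex:reach}
Let $\T=\{\exists r.A\ISA A\}$, and delete $A(c)$. An assertion $A(u)\in K$ is
thrown out iff $u$ is reachable from $c$ along $r$. An edge $r(u,v)$ is thrown
out iff $A(v)\in K$ and some $r$-path from $c$ to $u$ avoids $v$. So
$\Del_1(\T)$ is tractable. Without the closure, we would have to find a simple
path from $c$ through the given edge to an asserted instance of $A$, which is
NP-complete~\cite{FHW80}. Thus the closure can make recursion harmless.
\end{example}

\begin{example}\label{ex:neq}
Let $\T$ consist of $P\sqcap Q\ISA Z$, \ $Z\ISA P\sqcap Q$, \
$\exists r.Z\ISA Z$, and $E\sqcap\exists r.P\sqcap\exists r.Q\ISA Z$. Suppose
that $K$ contains $E(c)$, $Z(c)$, and $Z(y)$ for every $r$-successor $y$ of
$c$. Delete $Z(c)$. A witness for $E(c)$ must put $P$ on one successor and $Q$
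on one successor, and must not put both on the same one. The closure makes both
names available at all successors. So $E(c)$ is thrown out iff $c$ has two
\emph{distinct} $r$-successors.
\end{example}

\noindent\textbf{Comparison with related work.}\;
Eiter and Gottlob~\cite{EG92} showed that propositional WIDTIO revision is
intractable, even for Horn theories. For DLs, tractable formula-based evolution
has been developed within the \dllite{} family~\cite{LS11,ZKNC19,DORS21}. A
recent extension to conjunctions in \dllite{} resolves the choice among minimal
changes by priorities~\cite{BNR26}. Rosati~\cite{Ros11} showed that
intersections of ABox repairs are intractable even for tractable DLs, and
identified restrictions that restore tractability.

By Lemma~\ref{lem:witness}, being thrown out means belonging to a minimal
subset of $K$ that entails $F$. On ABoxes that need not be closed, this is
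known as \emph{relevance}. For a fixed query, relevance is tractable when the
minimal subsets have bounded size, and it can be NP-hard under
recursion~\cite{CLMV20,BFL26}. Minimal supports in recursive Datalog are also
studied in~\cite{TS26}. These results give worst cases and sufficient
conditions. They do not say which complexities individual TBoxes can have, and
Example~\ref{ex:reach} shows that hardness need not survive the closure.

The closest result is due to Lutz and Wolter~\cite{LW17}. They proved that
query answering under $\mathcal{ALCF}$ TBoxes has no dichotomy, and that its
tractability is undecidable, unless $\mathrm{P}=\mathrm{NP}$. Their proof uses
functional roles and disjunction. Closed predicates also lead to a
non-dichotomy, for individual queries rather than TBoxes~\cite{LSW19}. The plan
of simulating an oblivious machine on a grid, while keeping malformed inputs
easy, goes back to Feder and Vardi~\cite{FV98}, who had inequality in their
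logic. Marking individuals to check that a grid cell closes appears
in~\cite{LW17}. We borrow both ideas. What is new here is that the deletion
operator provides both the guessing and the inequality tests, over a TBox with
no disjunction, negation or counting.

\section{Deletion in $\EL$}

Fix a nontrivial language $L\subseteq\{0,1\}^*$ in NP. We first describe $L$ by
a colouring problem on words. We then express that problem with $\EL$ concepts,
and finally assemble the TBox.

\medskip\noindent\textbf{Encoding computations.}\;
We use the letters $\Sigma=\{\#,0,1,\square,\adv\}$. A word is
\emph{well-formed} if it is a prefix of a word in
$\#\{0,1\}^*\square^+\adv^*$. Let $w=\sigma_1\cdots\sigma_m$ be empty or begin
with $\#$, and let $g(i)$ be the number of letters $\adv$ in
$\sigma_1\cdots\sigma_i$. Note that $g(i)<i$ for $i\geq1$.

Consider a finite set $\Gamma$ of \emph{colours}, with disjoint subsets of
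\emph{initial} and \emph{accepting} colours, and a set
$\delta\subseteq\Sigma\times\Gamma^3$ of \emph{transitions}. A \emph{run} on
$w$ is a sequence $C_0,\dots,C_m$ of colours such that $C_0$ is initial and
\[ (\sigma_i,C_{i-1},C_{g(i)},C_i)\in\delta \qquad (1\le i\le m). \]
The run is \emph{accepting} if it contains an accepting colour.

\begin{lemma}\label{lem:runs}
From a nondeterministic machine for $L$ and a polynomial time bound for it, one
can construct $\Gamma$ and $\delta$ with the following properties.
\begin{enumerate}
\item[(a)] If $(\sigma,C',C'',C)\in\delta$, then $C$ is not initial, and $C'$
  is initial iff $\sigma=\#$.
\item[(b)] Exactly the well-formed words have runs. A run on a prefix of a
  well-formed word extends to the whole word.
\item[(c)] There is a set $V\in\mathrm{P}$ of words $\#x\square^k\adv^l$, with
  $x\in\{0,1\}^*$ and $k,l\ge1$, such that a word has an accepting run iff it
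  is in $V$ and its part $x$ is in $L$. Given $x$, a word $w_x\in V$ with this
  part $x$ is computable in polynomial time.
\item[(d)] Every colour has a \emph{twin}: a different colour, initial or
  accepting exactly when the first one is, that can replace it at any position
  of a run.
\end{enumerate}
\end{lemma}
\begin{proof}
By a standard construction (see~\cite{AB09}), $L$ is accepted in polynomial
time by a nondeterministic machine with one one-way infinite tape that is
\emph{oblivious}: its head positions and halting time depend only on the length
of the input. It guesses a certificate and runs an oblivious verifier. We
assume that it makes at least one step, never leaves the tape on the left, and
has an instruction for every symbol and non-halting state. Its blank is
$\square$.

A \emph{cell content} is the separator $\#$, a tape symbol, or a tape symbol
carrying the head. In the last case it also records the instruction about to be
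executed, or the halting state. The possible contents of a cell after one step
form a set $\Next(p,q,q')$, determined by its content $q$ and the contents
$p,q'$ of its neighbours. We make all these sets nonempty. A separator remains
a separator, so a head moving onto it disappears. A halted head stays where it
is, and triples that cannot occur are treated arbitrarily.

For $w=\#x\square^k\adv^l$ let $n=|x|+k+2$, the position of the first $\adv$.
Then $g(i)=i-n+1$ for $i\ge n$. A run writes cell contents $y_1,y_2,\dots$,
with $n$ of them per configuration. The first $n$ are $\#x\square^{k+1}$, with
the head on $y_2$ in the initial state. Putting $y_{-1}=y_0=\square$, we
require
\[ y_i\in\Next(y_{i-n-1},y_{i-n},y_{i-n+1})\qquad(i>n). \]
The colour $C_i$ is $(\sigma_i,y_i,y_{g(i)-1},y_{g(i)})$, and the initial
colour is $(\bot,\square,\square,\square)$. A colour is accepting if its second
entry carries the accepting state.

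All these requirements can be expressed by $\delta$. Well-formedness is a
condition on consecutive letters. We have $i\le n$ iff
$\sigma_{i-1}\ne\adv$, and then the possible values of $y_i$ depend only on
$\sigma_{i-1}$ and $\sigma_i$. For $i>n$, the arguments of $\Next$ are the last
two entries of $C_{i-1}$ and the second entry of $C_{g(i)}$. The last two
entries of $C_i$ are blank if $\sigma_i\neq\adv$. Otherwise they are the last
entry of $C_{i-1}$ and the second entry of $C_{g(i)}$. This gives (a) and (b).

Put $w$ in $V$ if $n-1$ tape cells suffice for inputs of length $|x|$, and $w$
reaches the position where a halting state is first written. By obliviousness
this does not depend on the nondeterministic choices, and (c) follows. For (d),
add to each colour a bit that $\delta$ ignores.
\end{proof}

\noindent\textbf{Signals and goals.}\;
We regard the colours as concept names, and add concept names $A$, $E$ and $B$.
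The names $A$ and $E$ are the \emph{signals}. The signal $A$ travels along a
run and checks its transitions, while $E$ travels regardless of colours and
looks for malformed data. The name $B$ guards the use of edges. The roles are
$r$ (previous position), $b$ (next position), $s$ (from position $i$ to
position $g(i)$), and $e_\sigma$ for $\sigma\in\Sigma$ (the letter at a
position).

For a role $\rho$ and a sequence $\pi$ of roles, let $\go{\varepsilon}D=D$ and
$\go{\rho\,\pi}D=B\sqcap\exists\rho.\go{\pi}D$. Let $\pi_\#=\varepsilon$,
$\pi_\adv=s\,b$, and $\pi_\sigma=s$ for the other letters. For a transition
$t=(\sigma,C',C'',C)$ put
\[ \Step_t \;=\; C\sqcap\go{e_\sigma}\top\sqcap\go{s}C''\sqcap
   \go{r}\bigl(A\sqcap C'\sqcap\go{b}C\sqcap\go{\pi_\sigma}\top\bigr). \]
The \emph{signal rules} are
\begin{equation}\label{ax:signal}
\Step_t\ISA A\quad(t\in\delta),\qquad A\ISA E,\qquad \go{r}E\ISA E .
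\end{equation}
The \emph{goals} are the following concepts, where $C,C'$ are colours and
$\sigma,\tau$ are letters:
\[
\begin{array}{l@{\quad}l@{\qquad}l}
\text{(G1)} & A\sqcap C\sqcap\go{s}\top & C\text{ accepting},\\
\text{(G2)} & E\sqcap\go{e_\sigma}\top\sqcap\go{e_\tau}\top & \sigma\ne\tau,\\
\text{(G3)} & E\sqcap C\sqcap\go{r\,b}C' & C\ne C',\\
\text{(G4)} & E\sqcap\go{e_\sigma}\top\sqcap\go{s}C\sqcap\go{r\,\pi_\sigma}C' & C\ne C'.
\end{array}
\]
Goals (G3) and (G4) are inequality tests, as in Example~\ref{ex:neq}.

A \emph{frame} is a set $G$ of role assertions and $B$-assertions over a finite
set of individuals, some of which are declared \emph{free}. Each of the others
may have one prescribed colour. We require that $B(x)\in G$ for every free $x$,
and that $x$ is free whenever $b(x,y)\in G$ and $y$ is free. A \emph{colouring}
$\chi$ gives at most one colour to each individual: any colour if it is free,
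and only its prescribed colour otherwise. We identify $\chi$ with a set of
assertions.

A \emph{source} is an assertion $A(u)$ or $E(u)$. Given a source and a
colouring $\chi$, add both to $G$ and close under~(\ref{ax:signal}). An
individual \emph{receives} the signals that then hold at it. We say that $\chi$
\emph{fires} if some goal then holds at a free individual.

For a well-formed word $w=\sigma_1\cdots\sigma_m$, the frame $G_w$ has
individuals $x_0,\dots,x_m$, all free, and for $1\le i\le m$ the edges
\[ r(x_i,x_{i-1}),\quad b(x_{i-1},x_i),\quad s(x_i,x_{g(i)}),\quad
   e_{\sigma_i}(x_i,x_i). \]
The next lemma shows that arbitrary frames are no harder than these.

\begin{lemma}\label{lem:frame}
There is a polynomial-time algorithm that, given a frame and a source, either
correctly reports that some colouring fires, or returns a word $w$ and a set
$R$ of individuals such that
\begin{enumerate}
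\item[(a)] some colouring fires iff $w$ has an accepting run;
\item[(b)] a free individual receives $A$ under some colouring iff it is in $R$.
\end{enumerate}
On $G_w$ with source $A(x_0)$, it returns the word $w$. Moreover, if some
colouring fires, then for every free $c$ and every colour $C$, some colouring
not containing $C(c)$ fires.
\end{lemma}
\begin{proof}
Let $u$ be the individual of the source. An individual receives $E$ iff it
reaches $u$ by an $r$-path each of whose edges leaves an individual satisfying
$B$. This does not depend on the colouring. We say that there is a
\emph{defect} if
\begin{itemize}
\item[(D1)] the source is $A(u)$, and $u$ is free and has an outgoing $s$-edge; or
\item[(D2)] under some colouring, one of (G2)--(G4) holds at a free individual.
\end{itemize}
For (D2) it suffices to colour at most two individuals, so defects can be found
in polynomial time. If there is a defect, some colouring fires: in case (D1),
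give $u$ an accepting colour. We can also avoid $C(c)$. In case (D1) we use a
twin if necessary. In case (D2) we need at most that two individuals have
different colours, and there are more than two colours to choose from at $c$.

From now on assume that there is no defect. If the source is $E(u)$, nobody
receives $A$ and no colouring fires, so we return the empty word and
$R=\emptyset$. Let the source be $A(u)$. A \emph{track} is a sequence
$x_0=u,x_1,\dots,x_m$ of distinct free individuals, with a well-formed word
$\sigma_1\cdots\sigma_m$, such that for $1\le i\le m$:
\begin{itemize}
\item $x_i$ is the unique free $b$-successor of $x_{i-1}$;
\item $\sigma_i$ is the unique letter $\sigma$ such that $x_i$ has an outgoing
  $e_\sigma$-edge;
\item $r(x_i,x_{i-1})$ and $s(x_i,x_{g(i)})$ are in $G$.
\end{itemize}

\noindent\emph{Claim.} If a free $x\neq u$ receives $A$ under $\chi$, then some
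track $x_0,\dots,x_m$ ends in $x$, and $\chi(x_0),\dots,\chi(x_m)$ is a run on
its word.

\smallskip
A shortest derivation of $A(x)$ gives distinct individuals
$x_0=u,\dots,x_m=x$ and transitions $t_i$, with letters $\sigma_i$, such that
$\Step_{t_i}$ holds at $x_i$ with $x_{i-1}$ as the $r$-successor. All $x_i$
receive $E$.

First, suppose that $x_i$ is free and $i\ge1$. Let $z$ be a $b$-successor of
$x_{i-1}$ that is free or coloured by $\chi$. If $z\ne x_i$, we can give $z$
and $x_i$ different colours, and (G3) holds at $x_i$. This would be a defect,
so $z=x_i$. Such a $z$ exists by $\Step_{t_i}$. Hence $x_i$ is the unique free
$b$-successor of $x_{i-1}$, and $x_{i-1}$ is free by the definition of a frame.
By downward induction from $x_m$, this holds for all $i$.

Second, each $\sigma_i$ is the unique letter at $x_i$, by (G2). If
$\sigma_1\ne\#$, the conjunct $\go{\pi_{\sigma_1}}\top$ gives $u$ an $s$-edge,
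which is defect (D1). So $\sigma_1=\#$. By Lemma~\ref{lem:runs}(a), $\chi(x_0)$
is initial, no later $\chi(x_i)$ is initial, and $\sigma_i\ne\#$ for $i>1$.

Third, we show by induction on $i\geq1$ that the coloured $s$-successor $z$
required by $\Step_{t_i}$ is $x_{g(i)}$. There is an $r\,\pi_{\sigma_i}$-path
from $x_i$ to $x_{g(i)}$ through free individuals. For $i=1$ it is the edge
$r(x_1,x_0)$. For $i>1$ it goes to $x_{i-1}$, then to $x_{g(i-1)}$ by the
induction hypothesis, and then, if $\sigma_i=\adv$, along $b$ to
$x_{g(i-1)+1}$. If $z\ne x_{g(i)}$, we can give the free individual $x_{g(i)}$
a colour other than $\chi(z)$, and (G4) holds at $x_i$. So $z=x_{g(i)}$.

Therefore $t_i=(\sigma_i,\chi(x_{i-1}),\chi(x_{g(i)}),\chi(x_i))$ for all $i$.
The colours form a run, and the word is well-formed by
Lemma~\ref{lem:runs}(b). This proves the claim.

\smallskip
If $u$ is not free, there are no tracks. By the claim no free individual
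receives $A$, and we return the empty word and $R=\emptyset$. Otherwise, since
$x_{i-1}$ determines $x_i$ and $\sigma_i$, all tracks are prefixes of a longest
one, which can be computed greedily. We return its word $w$ and its set $R$ of
individuals.

Colouring the longest track by any run on $w$ makes all its individuals receive
$A$. With the claim, this gives (b). If the run is accepting, (G1) holds on the
track, and we can avoid $C(c)$ by using a twin. Conversely, suppose that $\chi$
fires. As there is no defect, (G1) holds at a free $x\ne u$. The claim gives an
accepting run on a prefix of $w$, which extends to $w$. This proves (a).

Finally, $G_w$ with source $A(x_0)$ has no defect. Indeed, $x_0$ has no
$s$-edge, no individual has two letters, the only $r\,b$-path from $x_i$
returns to $x_i$, and both paths in (G4) end in $x_{g(i)}$. The longest track
is $x_0,\dots,x_m$.
\end{proof}

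\noindent\textbf{The TBox.}\;
We add a concept name $Z$, and two \emph{copies} $Y_1,Y_2$ of each
$Y\in\{A,E,B,Z\}$. The TBox $\T_L$ consists of~(\ref{ax:signal}) and
\begin{gather}
D\ISA Z\quad\text{for every goal }D,\label{ax:goal}\\
C\sqcap C'\ISA Z,\qquad \exists\rho.Z\ISA Z,\qquad Z\ISA X,\label{ax:Z}\\
C\ISA B,\qquad \exists\rho.B\ISA B,\qquad B\ISA B_j,\qquad
   B_j\sqcap\exists\rho.\top\ISA B,\label{ax:B}\\
Y\ISA Y_j,\qquad B\sqcap Y_j\ISA Y\qquad\text{for }Y\in\{A,E,Z\}.\label{ax:copy}
\end{gather}
Here $C\ne C'$ range over colours, $\rho$ over all roles, $X$ over all concept
names introduced so far, and $j\in\{1,2\}$.

The inclusions~(\ref{ax:Z}) make every colour available wherever $Z$ holds in
$K$, while keeping a witness from using two colours at one individual. The
inclusions~(\ref{ax:B}) and~(\ref{ax:copy}) provide simple witnesses for the
assertions that are not signals. There are two copies of each name because one
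of them may be the assertion being deleted.

\begin{theorem}\label{thm:el}
For every nontrivial $L\in\mathrm{NP}$, the $\EL$ TBox $\T_L$ has only concept
names on its right-hand sides, and $\Del_1(\T_L)$ is equivalent to $L$ under
polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
We first reduce $\Del_1(\T_L)$ to $L$. Whenever we determine the answer
directly, the reduction outputs a fixed word inside or outside $L$.

Let $F=\{f\}$. If $\alpha=f$, the empty set is a witness. Let $\alpha\ne f$. If
$f$ is not the conclusion of a rule instance whose premises are in $K$, there
is no witness. Otherwise $f=X(c)$, and inspection of the rules gives a name
$Y\in\{A,E,B,Z\}$ such that
\[ Y(c)\in K \quad\text{and}\quad \{Y(c)\}\models f. \]
If $X$ is a colour, then $Y=Z$.

All rules look forward along edges. So we may discard from $K$ the assertions
whose predicate is not in $\T_L$, and then those whose first argument is not
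reachable from $c$. What remains is closed. We may assume that $\alpha$
remains, and that it is a premise of some rule instance in $K$, since otherwise
there is no witness. Let $u$ be the first argument of $\alpha$, and let $P$ be
the set of edges of a simple path from $c$ to $u$. No edge of $P$ leaves $u$.

If $\alpha$ is a concept assertion, any witness can be replaced by its closure,
and then restricted to the individuals that its own edges make reachable from
$c$. We call such witnesses \emph{reduced}. In a reduced witness $u$ is
reachable from $c$. It contains no $Z$-assertion, since that would yield
$Z(c)$ and hence $f$.

Call $A$, $E$ and their copies \emph{signal names}. There are four cases.

\smallskip\noindent\emph{Case 1: $\alpha$ is an edge, or its predicate is a
colour, $Z$, $B$, or a copy of $B$.} We show that $\alpha$ is thrown out. Start
with $S=P$.
\begin{itemize}
\item If $\alpha$ is an edge, then $B(u)\in K$, because every rule instance
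  using an edge requires or entails $B$ at its first argument. Add to $S$ an
  assertion $B_j(u)\ne f$.
\item If $\alpha=B_j(u)$, then $u$ has an outgoing edge, since $\alpha$ is a
  premise of a rule instance. Add this edge to $S$.
\item If $Y\ne B$, also add an assertion $Y_j(c)\ne f$.
\end{itemize}
Then $S\subseteq K$, no rule applies to $S$, and $f\notin S$. From
$S\cup\{\alpha\}$ we derive $B(u)$, $B(c)$, $Y(c)$ and $f$ in turn.

\smallskip\noindent\emph{Case 2: the predicate of $\alpha$ is a signal name or
a copy of $Z$, and $X\in\{B,B_1,B_2\}$.} There is no witness. A reduced one
would contain no $B$-assertion. So it would contain no colour, no
$Z$-assertion, and no $B_j(x)$ where $x$ has an outgoing edge. Every rule that
concludes $B$ or $Z$ needs one of these premises. Hence neither $B$ nor $Z$ is
derived after adding $\alpha$, and $f$ is not derived.

\smallskip\noindent\emph{Case 3: $\alpha=Z_j(u)$ and $X\notin\{B,B_1,B_2\}$.}
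Since $\alpha$ is a premise of a rule instance, $B(u)\in K$. The set
$P\cup\{B(u)\}$ derives only $B$ and its copies. With $\alpha$ it derives
$Z(u)$, $Z(c)$ and $f$. So $\alpha$ is thrown out.

\smallskip\noindent\emph{Case 4: the predicate of $\alpha$ is a signal name,
and $X\notin\{B,B_1,B_2\}$.} Let $G$ consist of the edges and $B$-assertions of
$K$. Declare $x$ free if $Z(x)\in K$. Every other individual has at most one
colour in $K$, which we prescribe. By~(\ref{ax:Z}) this is a frame, and all its
colourings are subsets of $K$. Take the source $A(u)$ if the predicate of
$\alpha$ is $A$ or a copy of $A$, and $E(u)$ otherwise. If the predicate is a
copy, then $B(u)\in G$ as in Case~3. So $G\cup\{\alpha\}$ entails the source.
We claim:
\begin{quote}
$(*)$\; $\alpha$ is thrown out iff some colouring fires, or $X$ is a signal
name and $c$ receives the corresponding signal under some colouring.
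\end{quote}

Suppose that $\chi$ is such a colouring. If $X$ is a colour, then $c$ is free,
and by Lemma~\ref{lem:frame} we may assume $f\notin\chi$. Closing $G\cup\chi$
adds only copies of $B$, so $G\cup\chi\not\models f$. Adding $\alpha$ yields
either the required signal at $c$, or a $Z$-assertion and hence $Z(c)$. So
$G\cup\chi$ is a witness.

Conversely, let $S$ be a reduced witness. As it has no $Z$-assertion, its
colours form a colouring $\chi$. Add $\alpha$ and apply rules one at a time,
stopping as soon as $f$ or a $Z$-assertion appears. Before that, all new
assertions have signal names as predicates. Since $S$ is closed, each
application uses a new premise. No rule has two premises with signal names, and
in a rule that has one, the other premises are edges, colours and
$B$-assertions. These lie in $S$, hence in $G\cup\chi$. By induction, every new
assertion expresses a signal that its individual receives under $\chi$. If we
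stop at an assertion $Z(x)$, it comes from a goal, and $x$ is free because $K$
is closed. So $\chi$ fires. Otherwise $X$ is a signal name and $c$ receives its
signal. This proves $(*)$.

It remains to decide $(*)$. If $c$ is not free, no individual is free, and it
suffices to try the unique maximal colouring. If $c$ is free, apply
Lemma~\ref{lem:frame}, and answer yes if it reports that a colouring fires.
Otherwise we can check the second alternative of $(*)$: receiving $E$ does not
depend on the colouring, and $c$ can receive $A$ iff $c\in R$. If that
alternative fails, $\alpha$ is thrown out iff $w$ has an accepting run. By
Lemma~\ref{lem:runs}(c), we answer no if $w\notin V$, and otherwise output the
part $x$ of $w$.

\smallskip
For the opposite reduction, given $x$, let $\A=G_{w_x}\cup\{Z(x_0)\}$,
$f=Z(x_m)$ and $\alpha=A(x_0)$, where $m=|w_x|$. All individuals satisfy $Z$
and are reachable from $x_m$. We are in Case~4 with the frame $G_{w_x}$. By
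$(*)$ and Lemmas~\ref{lem:runs} and~\ref{lem:frame}, $\alpha$ is thrown out iff
$x\in L$.
\end{proof}

\section{Deletion in $\ELI$ and $\ELU$}

We now allow $F$ to be an arbitrary finite set. This raises a new problem.
Since a witness together with $\alpha$ must entail all of $F$, the input can
force assertions into every witness. Under $\T_L$ it could prescribe part of a
run, and completing a partial run may be harder than $L$. We prevent this in
two ways. We turn the signals into existential concepts, which cannot occur in
$F$. We also let $Z$ spread in all directions, so that deriving it restores
every concept assertion.

Take a new role $h$ and new concept names $I$, $H_j$, $N_j$ and $M_{\rho,j}$,
for $j\in\{1,2\}$ and every role $\rho$, including $h$. In~(\ref{ax:signal})
and~(\ref{ax:goal}), replace $B$ by $\top$, $A$ by $\exists h.A$, and $E$ by
$\exists h.E$. Add~(\ref{ax:Z}) for the enlarged signature, and add
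\[ I\ISA\exists h.A,\qquad M_{\rho,j}\sqcap\exists\rho.N_j\ISA Z,\qquad
   H_j\sqcap X\ISA Z, \]
where $X$ ranges over the concept names other than $I$ and $H_j$. The name $B$
and the copies are no longer used. The $\ELI$ TBox $\T_L^{-}$ has in addition
$\exists\rho^-.Z\ISA Z$ for every role $\rho$. The $\ELU$ TBox $\T_L^{U}$ has
instead $\exists U.Z\ISA Z$.

\begin{theorem}\label{thm:sets}
For every nontrivial $L\in\mathrm{NP}$, both $\Del(\T_L^{-})$ and
$\Del(\T_L^{U})$ are equivalent to $L$ under polynomial-time many-one
reductions.
\end{theorem}
\begin{proof}
Let $\T$ be either TBox. For $\T_L^{-}$, a \emph{component} of an ABox is a
connected component of the undirected graph formed by the roles of $\T$. For
$\T_L^{U}$, all individuals form one component. A \emph{label} is a concept
assertion whose predicate occurs in $\T$.

Entailment can be computed by applying the inclusions to the individuals of the
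ABox, recording $\exists h.A$ and $\exists h.E$ where they are derived. To
obtain a model from the result, attach an unnamed $h$-successor for each
recorded concept. If its parent does not satisfy $Z$, let it satisfy just $A$
or just $E$; then it satisfies no left-hand side. Otherwise give it all concept
names of $\T$ and an $h$-loop. Consequently, the closure of an ABox adds all
labels on the components in which $Z$ is derived, and nothing else.

Given $K$, $F$ and $\alpha$, first test whether $F\setminus\{\alpha\}$ is a
witness, and answer yes if it is. Suppose that it is not. Then no witness $S$
entails $F\setminus\{\alpha\}$. Otherwise $\alpha\in F$ and
$S\not\models\alpha$, and $F\setminus\{\alpha\}$ would be a witness. So adding
$\alpha$ to any witness must produce a member of $F$ other than $\alpha$. This
can only happen through a new derivation of $Z$ in the component of $\alpha$.

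Let $u$ be the first argument of $\alpha$, and $\Delta$ its component in $K$.
By the above, we answer no unless the predicate of $\alpha$ occurs in $\T$, all
labels on $\Delta$ are in $K$, and $F$ contains a label $f$ on $\Delta$. Assume
that these conditions hold. Let $S_0$ be $K$ without $\alpha$ and without the
labels on $\Delta$. Suppose that $J$ is a set of labels on $\Delta$ with
$f\notin J$, and that $Z$ is derived in $\Delta$ from
$S_0\cup J\cup\{\alpha\}$ but not from $S_0\cup J$. Then $S_0\cup J$ is a
witness, because together with $\alpha$ it entails all of $K$. Such a set $J$
exists whenever $\alpha\neq I(u)$:
\begin{itemize}
\item if $\alpha=Z(u)$, take $J=\emptyset$;
\item if $\alpha=H_j(u)$, take $J=\{C(u)\}$ for a colour $C$ with $C(u)\ne f$;
\item if $\alpha$ is any other label except $I(u)$, take $J=\{H_j(u)\}$ with
  $H_j(u)\ne f$;
\item if $\alpha=\rho(u,v)$, take $J=\{M_{\rho,j}(u),N_j(v)\}$ for a $j$ with
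  $f\notin J$.
\end{itemize}

Let $\alpha=I(u)$. Consider the frame formed by the edges on $\Delta$, with all
individuals free and satisfying $B$, and the source $A(u)$. We claim that
$\alpha$ is thrown out iff some colouring fires.

If one does, Lemma~\ref{lem:frame} gives a firing colouring $\chi$ with
$f\notin\chi$. We can take $J=\chi$, since $S_0\cup\chi$ derives neither a
signal nor $Z$ in $\Delta$. Conversely, let $S$ be a witness. In the component
of $u$ in $S\cup\{\alpha\}$, the name $Z$ is derived with $\alpha$ but not
without it. So the colours of $S$ on that component form a colouring $\chi$.
Apply all rules to $S$, then add $\alpha$ and continue until $Z$ first appears
in the component. Before that, the only new consequences are of the form
$\exists h.A$ or $\exists h.E$, and the first $Z$ comes from a goal with such a
new premise. Each signal rule and each goal has exactly one signal premise, so
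these consequences trace back to $I(u)$ through edges and colours of $S$. Hence
$\chi$ fires.

By the claim and Lemmas~\ref{lem:runs} and~\ref{lem:frame}, $\Del(\T)$ reduces
to $L$. For the opposite reduction, let $\A$ consist of $Z(x_0)$ and the edges
of $G_{w_x}$, and take $F=\{Z(x_0)\}$ and $\alpha=I(x_0)$.
\end{proof}

We turn to a sufficient condition for tractability. Call $\T$ \emph{bounded} if
there is a $k$ such that every assertion entailed by an ABox is entailed by at
most $k$ of its assertions. This holds whenever atomic queries can be rewritten
into unions of conjunctive queries, as in \dllite. For single assertions,
boundedness gives tractability at once. For sets it does not, because a witness
may need a separate choice for each member of $F$.

\begin{example}\label{ex:col}
The $\ELU$ TBox with the inclusions $C_i\sqcap\exists U.A\ISA A$ and
$C_i\sqcap\exists e.C_i\ISA A$, for $i=1,2,3$, is bounded with $k=4$. Given a
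nonempty graph, let $F$ consist of its edges, as $e$-assertions, and of $A(v)$
for every vertex $v$. Let $\A$ consist of $F$, all $C_i(v)$, and $\alpha=A(z)$
for a new individual $z$. A witness contains all edges. It entails no
$A$-assertion, since otherwise $\alpha$ would contribute nothing to $F$. So it
has no monochromatic edge, and yet it must colour every vertex. Conversely,
every proper 3-colouring gives a witness. Hence $\Del(\T)$ is NP-complete.
\end{example}

The next theorem shows that this cannot happen in $\ELI$.

\begin{theorem}\label{thm:bounded}
If $\T$ is a bounded $\ELI$ TBox, then $\Del(\T)\in\mathrm{P}$.
\end{theorem}
\begin{proof}
Let $S$ be a maximal subset of $K$ not entailing $F$, with $\alpha\notin S$,
and let $M=F\setminus S$. By maximality, $S$ entails no member of $M$, and
$S\cup\{f\}\models F$ for each $f\in M$. We show that $|M|$ is bounded in terms
of $\T$. If $|M|>1$, each member of $M$ follows from other assertions, so it is
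a concept assertion over the signature of $\T$. It therefore suffices to rule
out $X(a),Y(b)\in M$ with $a\ne b$.

Let $W$ be the unravelling of $S$ at $a$. Its individuals are the finite walks
in $S$ that start at $a$, where edges may be traversed in either direction and
backtracking is allowed. Each walk carries the concept assertions of its
endpoint, and is linked to its one-step extensions by the corresponding role
assertions. We use the fact that $\ELI$ TBoxes are unravelling
tolerant~\cite{LW17}: if an ABox entails a concept assertion at an individual,
then its unravelling at that individual entails it at the root.

The extensions of a walk $p$ ending in $a$ form a copy of $W$. Since
$S\cup\{Y(b)\}\models X(a)$, the assertion $X(p)$ follows from $W$ and the
assertions $Y(q)$ for the extensions $q$ of $p$ that end in $b$. As $a\ne b$,
these walks are strictly longer than $p$. The same holds with $X(a)$ and $Y(b)$
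exchanged. Iterating, $X$ holds at the root as a consequence of $W$ and of
added assertions on walks of length greater than $k$.

By compactness and boundedness, at most $k$ of all these assertions suffice. In
$\ELI$ only those connected to the root matter. They lie within distance $k$ of
the root, so they all belong to $W$. Mapping walks to their endpoints gives
$S\models X(a)$, a contradiction.

Now, for each $f\in M$, choose at most $k$ assertions of $S\cup\{\alpha\}$ that
entail $f$. Let $S'$ be their union without $\alpha$. Then
$(F\setminus M)\cup S'$ is a subset of $S$, and it is a witness. Both $M$ and
$S'$ have bounded size, so all candidates of this form can be tested in
polynomial time.
\end{proof}

\section{Classifying TBoxes}

We can now answer the question posed in the introduction.

\begin{corollary}\label{cor:class}
Assume $\mathrm{P}\ne\mathrm{NP}$. Consider $\Del_1$ for $\EL$ TBoxes, or
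$\Del$ for $\ELI$ TBoxes, or $\Del$ for $\ELU$ TBoxes. In each setting:
\begin{enumerate}
\item for some TBox, the problem is neither in $\mathrm{P}$ nor
  $\mathrm{NP}$-hard;
\item the set of TBoxes for which the problem is in $\mathrm{P}$ is not
  recursively enumerable, and no recursively enumerable subset of it represents
  all its members up to logical equivalence.
\end{enumerate}
\end{corollary}
\begin{proof}
Ladner~\cite{Lad75} showed that, if $\mathrm{P}\ne\mathrm{NP}$, some language
in NP is neither in P nor NP-hard. Apply Theorem~\ref{thm:el}
or~\ref{thm:sets} to it.

For the second part, given a Turing machine $Q$, let $L_Q$ consist of the word
$1$ and all words $0\varphi$, where $\varphi$ encodes a satisfiable formula and
$Q$ halts on the empty input within $|\varphi|$ steps. This nontrivial language
is finite if $Q$ does not halt, and NP-complete otherwise. Our TBoxes for $L_Q$
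are computable from $Q$, so non-halting reduces to tractability. Finally,
equivalent TBoxes define the same deletion problem, and equivalence is
decidable in these logics. An enumeration up to equivalence would therefore
yield an enumeration of all tractable TBoxes.
\end{proof}

The construction also applies to reasoning with inconsistent KBs. Consider the
assertions entailed by the consistent subsets of an ABox, and call a maximal
consistent set of such assertions a \emph{closed repair}
(cf.~\cite{LLRRS10,Ros11}). Let $\EL_\bot$ be $\EL$ with the empty concept.

\begin{corollary}
For every nontrivial $L\in\mathrm{NP}$ there is an $\EL_\bot$ TBox for which
deciding whether an assertion belongs to all closed repairs of an ABox is
polynomial-time Turing equivalent to $L$.
\end{corollary}
\begin{proof}
Add $O\sqcap Z\ISA\bot$ to $\T_L$, where $O$ is a new concept name. An ABox
without $O$-assertions is consistent, and so is a single $O$-assertion. Hence
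the closed repairs of $\A$ are the maximal consistent subsets of
$K=\cl_{\T_L}(\A)$. An assertion of $K$ belongs to all of them iff it is in no
minimal inconsistent subset of $K$. These subsets consist of one assertion
$O(c)$ and a minimal set entailing $Z(c)$ under $\T_L$.

So $O(c)$ is lost iff $Z(c)\in K$. Any other assertion is lost iff, for some
$c$ with $O(c),Z(c)\in K$, it is thrown out by the deletion of $Z(c)$. By
Theorem~\ref{thm:el}, this can be decided with an oracle for $L$. For the
opposite reduction, add $O(x_m)$ to the ABox constructed at the end of the
proof of that theorem.
\end{proof}

\section{Conclusions}

We have shown that WIDTIO deletion from closed ABoxes realizes every nontrivial
NP problem, up to polynomial-time equivalence. This holds for single assertions
in $\EL$, and for arbitrary sets in $\ELI$ and $\ELU$. Unless
$\mathrm{P}=\mathrm{NP}$, every decidable sufficient condition for tractability
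in these settings must therefore miss some tractable TBoxes.

Two cases remain open. The first is the deletion of arbitrary sets in $\EL$
without inverse roles or the universal role. The second concerns TBoxes in
which every subconcept has a name. Naming a subconcept enlarges the closure and
changes the result of a deletion, so our theorems do not carry over to such
normal forms automatically.

\end{document}
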